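\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pf}{\medskip\noindent\textbf{Proof}\ }
\newcommand{\eop}{\hspace*{\fill}$\Box$\par\medskip}

\begin{document}
\title{On the worst-case error of the T-test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Novak has shown that the relative error of normal approximation to the tail of
a self-normalised sum is not uniformly small over bounded distributions with
mean zero and variance one, whatever the threshold.

We give a proof of a few lines. It looks only at the signs of the observations
and needs no estimate of the normal tail. The idea is adapted from the classical
example showing that the $T$-test has size one.

The proof works for every sample size, and it raises Novak's lower bound, which
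is less than $1/4$, to the exact value $1$. It also covers Student's approximation.
\end{abstract}

\section{Introduction}

Suppose that the hypothesis $H_0=\{\E X=0\}$ is to be tested from independent
copies $X_1,\dots,X_n$ of a random variable $X$. Put
\[
 S_n=\sum_{i=1}^n X_i,\qquad T_n=\sum_{i=1}^n X_i^2,\qquad t_n^*=S_n/\sqrt{T_n},
\]
with $t_n^*=0$ if $T_n=0$. The one-sided $T$-test rejects $H_0$ for large values
of Student's statistic
\begin{equation}\label{student}
 t_n=t_n^*\big/\sqrt{1-(t_n^*)^2/n}\,,
\end{equation}
or, equivalently, for large values of the self-normalised sum $t_n^*$. The
critical value is taken from the standard normal tail $\Phi_c=1-\Phi$, or from
the tail $\Psi_m^c$ of Student's distribution with $m$ degrees of freedom.

For a fixed distribution this practice is well understood. Gin\'e, G\"otze and
Mason \cite{GGM} characterise the distributions for which $t_n$ is asymptotically
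standard normal. Jing, Shao and Wang \cite{JSW} bound the relative error
$|\PP(t_n^*\ge x)/\Phi_c(x)-1|$ in a range of $x$ that depends on the moments
of $X$.

Novak \cite{N20} shows that the relative error cannot be made uniformly small if
one knows only that $X$ is bounded and standardised. Our purpose is to give a
simpler proof of that theorem.

Section 2 states the results and relates them to earlier work. Section 3 exhibits
a single distribution that is nearly the worst at all thresholds, and gives the
exact worst-case error. The proofs are in Section 4. They use none of the cited
results.

\section{Lower bounds to the error}

It has long been known that the $T$-test does not keep its level over large
non-parametric classes. Bahadur and Savage \cite{BS} show that, over a
sufficiently rich convex class of distributions, no test of the mean has power
exceeding its size. The size of the $T$-test itself is studied by Lehmann and Loh
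\cite{LL} and Romano \cite{R}.

The closest argument to ours is a textbook one (see Lehmann and Romano \cite{LR},
Section 11.4). A zero-mean distribution can put almost all of its mass at one
positive point. The sample is then constant with probability close to one, and
the test rejects $H_0$. Hence the size of the test equals one.

Following \cite{N20}, we write $\cP_n$ for the class of laws of
$(X_1,\dots,X_n)$ with $X$ bounded, $\E X=0$ and $\E X^2=1$. The bound on $|X|$
may depend on the law. For a positive function $G$ on $[0,\infty)$, set
\[
 \Delta_n(x;G)=\sup_{\cP_n}\bigl|\PP(t_n^*\ge x)/G(x)-1\bigr|.
\]

Theorem 1 of \cite{N20} asserts that
\begin{equation}\label{novak}
 \inf_{x\ge0}\Delta_n(x;\Phi_c)\ \ge\ c_n:=1.25\,e^{-1/(2(n-2))}-1\qquad(n>3),
\end{equation}
and that $\Delta_n(x_n;\Phi_c)\to\infty$ for every non-decreasing positive
sequence with $x_n\to\infty$ and $x_n\le\sqrt n$. Since $c_n<1/4$, both
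assertions are contained in the following theorem.\footnote{The statement in
\cite{N20} also includes the inequality $c_n>0$. It holds for $n\ge5$, as then
$c_n\ge\frac54(1-\frac16)-1>0$. It fails for $n=4$, as $e^{1/4}>5/4$. By
Theorem~\ref{th1}, the infimum in (\ref{novak}) is positive in that case too.}

\begin{theorem}\label{th1}
For every $n\ge1$,
\begin{equation}\label{main1}
 \inf_{x\ge0}\Delta_n(x;\Phi_c)\ge1.
\end{equation}
If $0\le x_n\le\sqrt n$ and $x_n\to\infty$, then
\begin{equation}\label{main2}
 \Delta_n(x_n;\Phi_c)\to\infty\qquad(n\to\infty).
\end{equation}
\end{theorem}

Theorem 2 of \cite{N20} is the analogue for Student's distribution with $n$
degrees of freedom, with lower bound $1/4+o(1)$. We can allow any number of
degrees of freedom.

\begin{theorem}\label{th2}
For all positive integers $n$ and $m$,
\[
 \inf_{x\ge0}\Delta_n(x;\Psi_m^c)\ge1.
\]
If $0\le x_n\le\sqrt n$ and $x_n\to\infty$, then
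$\Delta_n(x_n;\Psi_{m_n}^c)\to\infty$ for every sequence $\{m_n\}$ of positive
integers.
\end{theorem}

We use the same two-point distributions as \cite{N20} and \cite{N11},
Example~12.3. In the proof in \cite{N20} the rare value has probability at least
$1/n$. A sample then avoids it with probability less than $1/e<\Phi_c(0)$, which
is not enough when $x$ is small. That proof therefore treats $x\le1$ separately.
It computes the second largest value of $t_n^*$, adjusts the distribution so that
this value equals $x$, estimates binomial and normal probabilities, and minimises
the resulting function of $x$. The range $x\ge1$ is handled by Mills' ratio, and
Student's tail requires a further lemma.

None of these steps is needed if one keeps $n$ fixed and lets the parameter of
the distribution tend to the two ends of its range. One end is the textbook
example above, and it yields (\ref{main2}). The other end is its mirror image,
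and it yields (\ref{main1}) for all $x\ge0$ at once. We claim no novelty for the
example or for the family of distributions. What we add is the observation that
they give the whole of Novak's theorem, with the best constant.

\section{An example of a nearly extremal distribution}

Given $p\in(0,1)$, put $q=1-p$, and let
\begin{equation}\label{two}
 \PP\bigl(X=\sqrt{q/p}\,\bigr)=p,\qquad \PP\bigl(X=-\sqrt{p/q}\,\bigr)=q.
\end{equation}
Then $X$ is bounded, $\E X=\sqrt{pq}-\sqrt{pq}=0$ and $\E X^2=q+p=1$. So the law
of the sample belongs to $\cP_n$.

The next proposition is not needed for Theorems \ref{th1} and \ref{th2}. It shows
that their constant is sharp, and that the distribution can be chosen before the
threshold.

\begin{proposition}\label{pr3}
Let $n\ge1$, and let $G$ be $\Phi_c$ or $\Psi_m^c$. Then
\begin{equation}\label{exact}
 \Delta_n(x;G)=\begin{cases}1/G(x)-1,& 0\le x\le\sqrt n,\\
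 1,& x>\sqrt n.\end{cases}
\end{equation}
In particular, $\inf_{x\ge0}\Delta_n(x;G)=1$. If $0<\varepsilon<1/2$ and $X$ has
distribution (\ref{two}) with $q=\varepsilon/n$, then
\begin{equation}\label{near}
 \bigl|\PP(t_n^*\ge x)/G(x)-1\bigr|\ge(1-2\varepsilon)\,\Delta_n(x;G)
 \qquad\text{for all }x\ge0.
\end{equation}
\end{proposition}

For instance, $\varepsilon=1/4$ gives one distribution, with $|X|\le2\sqrt n$,
whose relative error is at least $1/2$ at every $x\ge0$.

\section{Proofs}

\pf of Theorem \ref{th1}. Let $X$ have distribution (\ref{two}), and let $x\ge0$.

If $t_n^*\ge x$, then at least one observation is positive. Hence
$\PP(t_n^*\ge x)\le np$, and
\begin{equation}\label{one}
 \Delta_n(x;\Phi_c)\ge1-np/\Phi_c(x).
\end{equation}
Letting $p\to0$ with $n$ and $x$ fixed, we get (\ref{main1}).

If all observations are positive, then they are equal, and $t_n^*=\sqrt n$. Hence
for $x\le\sqrt n$ we have $\PP(t_n^*\ge x)\ge p^n$. Letting $p\to1$ with $n$ and
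$x$ fixed, we get
\begin{equation}\label{all}
 \Delta_n(x;\Phi_c)\ge1/\Phi_c(x)-1\qquad(0\le x\le\sqrt n\,).
\end{equation}
Since $\Phi_c(x_n)\to0$, this yields (\ref{main2}). \eop

\emph{Remark 1.} Read (\ref{student}) as $t_n=\pm\infty$ when
$t_n^*=\pm\sqrt n$. The same two events give $p^n\le\PP(t_n\ge x)\le np$ for all
$x\ge0$. Thus Theorem \ref{th1} also holds with $t_n$ in place of $t_n^*$, and
the condition $x_n\le\sqrt n$ can then be dropped.

\medskip
\emph{Remark 2.} The class $\cP_n$ is invariant under $X\mapsto-X$. So all the
results carry over to the lower tails $\PP(t_n^*\le-x)$, $x\ge0$.

\pf of Theorem \ref{th2}. The only property of $\Phi_c$ used in (\ref{one}) and
(\ref{all}) is that it is positive. Both inequalities therefore hold for
$\Psi_m^c$, and it remains to check that $\Psi_{m_n}^c(x_n)\to0$. For $m\ge3$,
Student's distribution has mean zero and variance $m/(m-2)\le3$. By Chebyshev's
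inequality,
\[
 \Psi_{m_n}^c(x_n)\le\max\bigl\{\Psi_1^c(x_n),\ \Psi_2^c(x_n),\ 3/x_n^2\bigr\}
\]
whenever $x_n>0$, and the right-hand side tends to zero. \eop

\pf of Proposition \ref{pr3}. The Cauchy--Schwarz inequality gives
$t_n^*\le\sqrt n$. So for $x>\sqrt n$ the relative error equals $1$ for every law
in $\cP_n$, and (\ref{exact}) and (\ref{near}) hold.

Let $0\le x\le\sqrt n$, and put $a=1/G(x)$. The normal and Student's
distributions are continuous and symmetric, so $a\ge2$. The ratio
$\PP(t_n^*\ge x)/G(x)$ lies in $[0,a]$, whence
$\Delta_n(x;G)\le\max\{1,a-1\}=a-1$. The opposite inequality is (\ref{all}) with
$G$ in place of $\Phi_c$. This proves (\ref{exact}).

If $q=\varepsilon/n$, then $\PP(t_n^*\ge x)\ge(1-q)^n\ge1-\varepsilon$. As
$a\le2(a-1)$,
\[
 \PP(t_n^*\ge x)/G(x)-1\ge(a-1)-\varepsilon a\ge(1-2\varepsilon)(a-1),
\]
which gives (\ref{near}). \eop

\textbf{Conclusion.} At every threshold $x\in[0,\sqrt n\,]$, the probability
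$\PP(t_n^*\ge x)$ comes arbitrarily close both to $0$ and to $1$ within $\cP_n$.
Novak's lower bounds thus do not depend on the shape of the normal or Student's
tail. No approximation that depends only on $n$ and $x$ can be uniformly accurate
over this class.

\end{document}
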